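# Efficient Estimation of Gaussian KL Divergences from Singular Sample Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the KL divergence between a Gaussian distribution and a model of it requires a log-determinant. With fewer samples than variables the sample covariance is singular, and one usually settles for a proxy built from small principal submatrices. We show that the true divergence can be estimated instead. Suppose the $n\times n$ precision matrix lies in a known linear space of dimension $D$, such as the matrices with a given sparsity pattern. From $m\ge C\sqrt D\log^2 n$ samples we estimate its log-determinant with error $O(\sqrt{n/m})$, with no assumption on the condition number or the graph. When $m\gg\sqrt D\log^2 n$, the error is asymptotically normal with variance $2n/m$, which is optimal even if the covariance is known up to a scalar. A second estimator attains the same rate from $C\sqrt D\log^5 n$ samples, using one convex program and polynomially many linear algebra operations. On meshes of any dimension $d\ge2$ with condition number at most $\kappa$, where $\kappa\ge n^C$, we determine the minimax error: it has order $(n/m)\log\kappa$ for $m\le c\sqrt n$, and order $\sqrt{n/m}$ for $m\ge C\sqrt n\log^2n$.

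## 1. Introduction

Gaussian models with sparse precision matrices are standard in spatial statistics and data assimilation, and their quality is commonly measured in KL divergence. The true distribution is often known only through an ensemble of $m\ll n$ samples. The sample covariance then has determinant zero, and the plug-in divergence is infinite.

Yeon, Ghosal and Anitescu [1] take this problem as the motivation for their subblock trace estimator. They observe that principal submatrices of size at most $m$ remain invertible, and they average over such blocks to obtain a proxy KL divergence. However, a function of a block is not the corresponding block of the function, so the computed proxy differs from the true divergence. It remains to decide when the true divergence can be estimated, and how accurately.

Our contributions are the following.

(1) We construct an asymptotically efficient estimator of the log-determinant, valid in every $D$-dimensional linear model for the precision matrix once $m\gg\sqrt D\log^2n$ (Theorem 2.1). For graphs of bounded degree this is about $\sqrt n$ samples. The guarantee is uniform over all positive definite matrices in the model.

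(2) The estimator rests on a probabilistic fact: no $D$-dimensional linear projection of a sample covariance can distinguish $m$ samples from $m+1$ at these sample sizes (Theorem 2.2).

(3) We give a computable estimator with the same rate (Theorem 3.3). It combines one small, data-dependent subblock with a polynomial trace estimator. It also estimates the divergence between two unknown Gaussians (Corollary 3.4).

(4) We find the minimax error on meshes, which shows that $\sqrt D$ cannot be improved in general (Theorem 3.5). We also show that fixed combinations of subblock log-determinants have unbounded error unless the block size exceeds the treewidth (Proposition 3.6).

### 1.1. Related Works and Connections

**Log-determinants from samples.** For unstructured covariances, Cai, Liang and Zhou [2] obtain the optimal variance $2n/m$ when $m\gg n$. The efficiency theory for general smooth functionals [3] also needs $m\gg n$, and assumes a bounded spectrum. Kong and Valiant [4] estimate bounded spectra from sublinear samples, but their sample exponent tends to one as the error per eigenvalue tends to zero.

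For a graph of treewidth $\mathrm{tw}$, the classical factorization over a chordal cover [5] reduces the problem to regressions with independent $\chi^2$ residuals. The treewidth has order $n^{2/3}$ for a three-dimensional mesh and order $n$ for a bounded-degree expander.

*Table 1. Samples sufficient for error $O(\sqrt{n/m})$, uniformly in the condition number.*

| Method | General | 3D mesh | Bounded-degree expander |
|---|---|---|---|
| Full sample covariance [2] | $O(n)$ | $O(n)$ | $O(n)$ |
| Chordal cover [5] | $O(\mathrm{tw}+1)$ | $O(n^{2/3})$ | $O(n)$ |
| Theorem 2.1 | $O(\sqrt D\log^2n)$ | $O(\sqrt n\log^2n)$ | $O(\sqrt n\log^2n)$ |

**Estimating the precision matrix.** Sparse Cholesky and Vecchia methods [6, 7] construct the model itself. Learning a graphical model in total variation takes order $D$ samples [8], far more than we use. The maximum likelihood estimator exists on a mesh with boundedly many samples [9], but Theorem 3.5 shows that this gives no uniform accuracy.

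**Sample amplification.** Axelrod, Garg, Han, Sharan and Valiant [10] compare sufficient statistics at neighboring sample sizes. They obtain sharp bounds for product families and unstructured Gaussians. For general exponential families their bound has an unspecified dependence on dimension, which they identify as its main drawback. Theorem 2.2 determines this dependence, up to logarithms, for linear precision models.

**Borrowed ideas.** The scale $\sqrt D$ is that of the Barvinok–Pataki rank bound [11], whose graph version is studied in [12]. Our balanced matrices are analogues of Lewis weights, and their computation follows the contraction argument of Cohen and Peng [13]. Our precision estimate is related to score matching [14] and is analyzed by Malliavin integration by parts [15]. The planar lower bound uses the three-gate crossover from circuit complexity, and is related to Colin de Verdière's planar matrices of large corank [16].

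### 1.2. Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and use $\|A\|$, $\|A\|_F$ and $\preceq$ for the spectral norm, Frobenius norm and Loewner order. The compression of $A$ to a subspace or index set $U$ is $A_U$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,
$$n\ge2,\qquad L=2+\lceil\log_2n\rceil,\qquad\theta_0=4\sqrt D.$$

The model is a known $D$-dimensional space $\mathcal L$ of symmetric $n\times n$ matrices, with orthogonal projection $\Pi$. Thus $\sqrt D\le n$. After a known change of variables we may assume $I\in\mathcal L$. For a graph $\mathcal G$, the space $\mathcal L_{\mathcal G}$ consists of the matrices supported on the diagonal and the edges.

We observe $m$ independent samples $x_i\sim\mathcal N(0,\Sigma)$, where $K=\Sigma^{-1}\in\mathcal L$, and put $S=m^{-1}\sum_i x_ix_i^T$. *Whitening* is the change of variables $x\mapsto K^{1/2}x$. It turns $K$ into $I$ and $\mathcal L$ into another space of dimension $D$. It is used only in proofs.

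### 1.3. KL Divergence as a Log-Determinant Problem

For any known precision matrix $K_0$,
$$D_{\rm KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,K_0^{-1})\big)=\tfrac12\big[\operatorname{tr}(K_0\Sigma)-n-\log\det K_0+\log\det K\big].$$
The statistic $\operatorname{tr}(K_0S)$ estimates the first term with variance $2\|A\|_F^2/m$, where $A=K_0^{1/2}\Sigma K_0^{1/2}$. Since $\lambda\le2+2(\lambda-1-\log\lambda)$, we have $\|A\|_F\le2\sqrt n+4D_{\rm KL}$. Estimating $\log\det K$ to within $O(\sqrt{n/m})$ therefore estimates the divergence to within $O((\sqrt n+D_{\rm KL})/\sqrt m)$.

## 2. Density-Ratio Estimation

Each additional sample contributes a factor $(\det K)^{1/2}$ to the likelihood. If that sample barely changes the law of the sufficient statistic $\Pi S$, the other factors must cancel this one. They are either observable or have a known distribution, which leads to Algorithm 2.1. All proofs are in Appendix A.

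> **Algorithm 2.1. Density-ratio estimator of $\log\det K$.**
>
> 1. Let $q_j$ be the law of $\Pi S$ for $j$ samples from $\mathcal N(0,I)$.
> 2. Let $r$ be the density of the absolutely continuous part of $q_{m+1}$ with respect to $q_m$.
> 3. **Output** $T=n-\operatorname{tr}S-2\log r(\Pi S)$, or $T=0$ if $r(\Pi S)=0$.

For a graphical model, the estimator reads only the diagonal and edge entries of $S$.

**Theorem 2.1 (Efficient Estimation).** *Let $m\ge C\sqrt D\log^2n$, and let $K\in\mathcal L$ be positive definite.*

1. *We have $T-\log\det K=n-\operatorname{tr}(KS)+\xi$, where $m\operatorname{tr}(KS)\sim\chi^2_{nm}$ and*
$$\mathbb P(|\xi|>u)\le\frac{C\sqrt D\log n}{mu},\qquad0<u\le1.$$
*In particular, $|T-\log\det K|\le C\sqrt{n/m}$ with probability at least $0.9$.*

2. *Along any sequence of models and precision matrices with $m/(\sqrt D\log^2n)\to\infty$,*
$$\sqrt{\frac m{2n}}\,(T-\log\det K)\ \Longrightarrow\ \mathcal N(0,1).$$

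3. *In the same limit, for every estimator $T'$ and fixed $z>0$,*
$$\inf_{1\le\alpha\le2}\mathbb P_{K=\alpha I}\Big(|T'-\log\det K|\le z\sqrt{2n/m}\Big)\le\mathbb P(|\mathcal N(0,1)|\le z)+o(1).$$

The main step is the following comparison.

**Theorem 2.2 (One More Sample).** *Let $S_j$ be the sample covariance of $j$ samples from $\mathcal N(0,\Sigma)$. If $m\ge C\sqrt D\log^2n$, then*
$$d_{\rm TV}(\Pi S_m,\Pi S_{m+1})\le\frac{C\sqrt D\log n}{m}.$$

**Remark.** The Barvinok–Pataki bound says that these two laws have the same support once $m\ge\sqrt{2D}$. Theorem 2.2 says that the laws themselves nearly agree. It does not follow from a central limit theorem: even for diagonal matrices, Gaussian approximation in total variation requires $m\gg D$.

## 3. Debiased Subblock Estimation

We do not know how to evaluate $r$ efficiently. This section gives a computable alternative. Its two lemmas also supply the tools for Theorem 2.2.

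Fix a basis $B_1,\dots,B_D$ of $\mathcal L$. For $R\succ0$ and $M\succeq0$, define
$$\Gamma(R,M)_{ab}=\operatorname{tr}(B_aR^{-1}B_bM),\qquad\mathcal T(R,M)=\sum_{a,b}\big(\Gamma(R,M)^{-1}\big)_{ab}B_aMB_b,$$
whenever the inverse exists. The map $\mathcal T$ is independent of the basis and equivariant under changes of variables, with $R$ transforming as a precision matrix and $M$ as a covariance. It is Loewner-monotone and homogeneous of degree one in $R$.

Call $R$ **$\theta$-balanced** if $R\succeq K$ and $\mathcal T(R,\Sigma)\preceq\theta R$. An **adapted basis** is a basis of $\mathcal L$ in which $\Gamma(R,\Sigma)=I$.

**Lemma 3.1 (Balancing).** *There is a $\theta_0$-balanced matrix $R^\circ$ with an adapted basis $C_a$ such that, after whitening,*
$$\operatorname{tr}(R^\circ-I)\le\sqrt D,\qquad\Big\|\sum_aC_a\otimes C_a\Big\|_F\le\theta_0.$$
*In particular, $K\preceq R^\circ\preceq2nK$.*

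For a data matrix $X\in\mathbb R^{n\times k}$ of $k$ samples, define the **Stein estimate**
$$\widehat K_R=2\sum_a(\operatorname{div}_XV_a)B_a,\qquad V_a(X)=\tfrac12\sum_b\big(\Gamma(R,XX^T)^{-1}\big)_{ab}R^{-1}B_bX.$$
It is a rational function of $X$ that can be evaluated in polynomially many operations. It is also basis independent and equivariant.

**Lemma 3.2 (Nearly Unbiased Precision Estimate).** *Let $R$ be a fixed $\theta$-balanced matrix, with $\theta\ge1$ and $k\ge C\theta L$. There is a random symmetric matrix $\Xi$ such that $\widehat K_R=K+\Xi$ with probability at least $1-De^{-k/(24\theta)}$, and*
$$\mathbb E\,\Xi=0,\qquad\mathbb E[\Xi\Sigma\Xi]\preceq\frac{C\theta}kR,\qquad\mathbb E\langle\Xi,M\rangle^2\le\frac Ck\operatorname{tr}(M^TRMK)\quad\text{for all }M.$$

Algorithm 3.1 learns a spectral approximation of $K$ outside a subspace of dimension at most $\sqrt D$. On that subspace the sample covariance is invertible. On its complement, products of independent Stein estimates evaluate the logarithmic series. Put $\eta=10^{-3}$, $k_0=\lceil C\sqrt DL^4\rceil$ and $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$.

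> **Algorithm 3.1. Debiased subblock estimator of $\log\det K$.** Every batch uses fresh samples.
>
> 1. From $k_0$ samples, compute $K_{\rm ML}=\arg\max_{0\prec K'\in\mathcal L}\{\log\det K'-\operatorname{tr}(K'S)\}$. Set $H=100nK_{\rm ML}$.
> 2. Repeat $L+1$ times:
>    - (a) Form $S$ from $k_0$ samples. In coordinates where $H=I$, start from $R=I$ and iterate $R\leftarrow\big(I+\mathcal T(R,S)/(2\theta_0)\big)^{1-1/L}$ for $\lceil CL^2\rceil$ steps.
>    - (b) In coordinates where $R=I$, compute $q=\lceil CL\rceil$ Stein estimates $\widehat K_i$, each from $\lceil k_0/L\rceil$ samples. Set $\bar K=\frac2{\eta q}\sum_i\psi(\eta\widehat K_i/2)$.
>    - (c) Set $H=\bar K+\eta R$.
> 3. Record $\ell_R=\log\det R$ in the original coordinates, and pass to coordinates where $R=I$. Let $W$ be spanned by the eigenvectors of $\bar K$ with eigenvalue below $1/20$, and let $U=W^\perp$.
> 4. From $k=\lfloor m/4\rfloor$ samples, compute $T_W=\log\det S_W-\sum_{i=1}^{\dim W}\mathbb E\log(\chi^2_{k-i+1}/k)$.
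> 5. For $j\le J=\lceil\log(nm)\rceil$, compute a Stein estimate $\widehat K_j$ from $k_j=\lfloor m/(8j^2)\rfloor$ samples. Set $\Delta_j=\bar K_U^{-1/2}(\widehat K_j)_U\bar K_U^{-1/2}-I$.
> 6. **Output** $\displaystyle\ell_R+\log\det\bar K_U+\sum_{j=1}^J\frac{(-1)^{j+1}}j\operatorname{tr}(\Delta_1\cdots\Delta_j)-T_W$.

**Theorem 3.3 (Computable Estimation).** *Let $m\ge C\sqrt D\log^5n$. For every positive definite $K\in\mathcal L$, Algorithm 3.1 has error at most $C\sqrt{n/m}$ with probability at least $0.9$. Apart from the convex program in step 1, it uses $\operatorname{poly}(n,m)$ arithmetic operations, scalar function evaluations and symmetric eigendecompositions.*

### 3.1. Application to Two Unknown Gaussians

**Corollary 3.4 (Two-Sample KL Divergence).** *Suppose $\Sigma_1^{-1},\Sigma_2^{-1}\in\mathcal L$ and $\Sigma_1\preceq b\Sigma_2$ for some $b\ge1$. Given $m\ge C\sqrt D\log^5n$ samples from each distribution, one can estimate $D_{\rm KL}(\mathcal N(0,\Sigma_1)\|\mathcal N(0,\Sigma_2))$ to within $Cb\sqrt{n/m}$ with probability at least $2/3$. The estimator does not need to know $b$.*

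### 3.2. Application to Meshes

Let $\mathcal G$ be the nearest-neighbor grid on $\{1,\dots,\ell\}^d$, with $n=\ell^d$. Let $\mathcal E(m,\kappa)$ be the infimum of the errors that an estimator of $\log\det K$ can guarantee with probability $3/4$, over all $K\in\mathcal L_{\mathcal G}$ with $I\preceq K\preceq\kappa I$.

**Theorem 3.5 (Minimax Error on Meshes).** *Fix $d\ge2$. With constants depending only on $d$, for every $\kappa\ge n^C$,*
$$\mathcal E(m,\kappa)\asymp\begin{cases}(n/m)\log\kappa,&1\le m\le c\sqrt n,\\[2pt]\sqrt{n/m},&m\ge C\sqrt n\log^2n.\end{cases}$$

Across a polylogarithmic window, the error falls from order $\sqrt n\log\kappa$ to $O(n^{1/4})$ and stops depending on $\kappa$. Fixed combinations of subblocks cannot reproduce this when $d\ge3$.

**Proposition 3.6 (Limit of Subblock Formulas).** *For any graph $\mathcal G$, there are real coefficients $c_U$ such that*
$$\log\det\Sigma-\sum_{1\le|U|\le s}c_U\log\det\Sigma_U$$
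*is bounded over $0\prec\Sigma^{-1}\in\mathcal L_{\mathcal G}$ if and only if $s\ge\mathrm{tw}(\mathcal G)+1$.*

Such combinations include Vecchia log-determinants with fixed conditioning sets, and the logarithmic part of the proxy in [1] with reference $\mathcal N(0,I)$. Their sample versions require $m\ge s$.

## 4. Conclusion

In a known linear precision model with $D$ parameters, about $\sqrt D$ samples suffice to estimate the log-determinant as accurately as if only a scale factor were unknown. This makes the true KL divergence accessible when the sample covariance is highly singular. Meshes show that the sample size is optimal up to logarithms, although special graphs such as trees need fewer samples.

We have not closed the logarithmic window in Theorem 3.5, or treated small $\kappa$ below it. The computable estimator attains the optimal rate, but we have not shown that it attains the optimal constant, and we have not tested it numerically.

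## Appendix A. Proofs of Theoretical Results

### A.1. Proof of Lemma 3.1

Whiten, and take the $B_a$ orthonormal. For $P\succ0$, write $\Gamma=[\operatorname{tr}(B_aPB_b)]$. We maximize
$$\theta_0(\log\det P-\operatorname{tr}P)-\log\det\Gamma.$$

Let $p_1\le\dots\le p_n$ be the eigenvalues of $P$. The matrix $\Gamma$ is a compression of the operator $X\mapsto(PX+XP)/2$ on symmetric matrices, whose eigenvalues are $(p_i+p_j)/2$ for $i\le j$. Let $j(a)$ be the least $j$ with $j(j+1)/2\ge a$. By interlacing, the increasing eigenvalues of $\Gamma$ satisfy
$$\gamma_a\ge p_{j(a)}/2.\tag{A.1}$$
Let $n_j$ count the indices $a\le D$ with $j(a)=j$. Then $n_j\le\min(j,2\sqrt D)$, and the objective is at most
$$D\log2+\sum_j\big[(\theta_0-n_j)\log p_j-\theta_0p_j\big].$$
This tends to $-\infty$ if any $p_j$ tends to zero or infinity, so a maximizer exists.

At a maximizer, put $C_a=\sum_b(\Gamma^{-1/2})_{ab}B_b$. Stationarity gives
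$$P^{-1}=I+E,\qquad E=\theta_0^{-1}\sum_aC_a^2.$$
Thus $R^\circ=P^{-1}$ is $\theta_0$-balanced and the $C_a$ are adapted. Moreover,
$$\operatorname{tr}E=\theta_0^{-1}\operatorname{tr}\Gamma^{-1}\le\tfrac14\|\Gamma^{-1}\|_F.$$
Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $E$. By (A.1) and $je_j\le\operatorname{tr}E$,
$$\|\Gamma^{-1}\|_F\le2\sqrt D+2\Big(\sum_jje_j^2\Big)^{1/2}\le2\sqrt D+2\operatorname{tr}E.$$
Hence $\|\Gamma^{-1}\|_F\le\theta_0$ and $\operatorname{tr}E\le\sqrt D$. Finally, $\|\sum_aC_a\otimes C_a\|_F=\|\Gamma^{-1}\|_F$. ∎

### A.2. Proof of Lemma 3.2

Whiten, so that the data $Z=[z_1,\dots,z_k]$ are standard Gaussian. Let $C_a$ be an adapted basis, and put $P=R^{-1}\preceq I$ and $A_a=P^{1/2}C_a$. The $A_a$ are orthonormal, and $\sum_aA_aA_a^T\preceq\theta I$. Define
$$\Phi(z)=[A_1z,\dots,A_Dz],\qquad G=\sum_i\Phi(z_i)^T\Phi(z_i)=\Gamma(R,ZZ^T).$$

*Step 1: the Gram matrix.* We have $\mathbb E\Phi^T\Phi=I$ and $\mathbb E\Phi\Phi^T\preceq\theta I$. The bound for matrix Gaussian series [17] gives
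$$\mathbb P(\|\Phi(z)\|\ge u)\le(n+D)e^{-u^2/(2\theta)}.\tag{A.2}$$
For a unit vector $\lambda$ and $A=\sum_a\lambda_aA_a$,
$$\mathbb E\,\lambda^T(\Phi^T\Phi)^2\lambda=\sum_a\mathbb E(z^TA_a^TAz)^2\le1+2\sum_a\|A_a^TA\|_F^2\le3\theta.$$
Therefore $\mathbb Ee^{-t\Phi^T\Phi}\preceq e^{-t+3\theta t^2/2}I$ for $t>0$. The matrix Laplace transform bound [17], with $t=1/(6\theta)$, yields
$$\mathbb P\big(\lambda_{\min}(G)\le k/2\big)\le De^{-k/(24\theta)}.\tag{A.3}$$

The function $\lambda_{\min}(G)^{1/2}=\min_{|\lambda|=1}\|\sum_a\lambda_aA_aZ\|_F$ is $1$-Lipschitz in $Z$. We can therefore choose a cutoff $\chi(Z)\in[0,1]$ with $|\nabla\chi|\le5/\sqrt k$, equal to one when $G\succeq(k/2)I$ and zero unless $G\succeq(k/4)I$.

*Step 2: a vector field.* Put $Q(z)_a=z^TC_az-\operatorname{tr}C_a$ and $Y=\sum_iQ(z_i)$. For a unit vector $h\in\mathbb R^D$, define
$$\lambda=\tfrac12G^{-1}h,\qquad A=\sum_a\lambda_aA_a,\qquad V_h=P^{1/2}AZ.$$
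Then $\langle\nabla Y_a,V_h\rangle=h_a$. On the support of $\chi$,
$$|\lambda|\le2/k,\qquad\|V_h\|_F^2\le\|AZ\|_F^2=\lambda^TG\lambda\le1/k.$$

Differentiating $V_h$ with $\lambda$ fixed gives a linear map of squared Hilbert–Schmidt norm at most $k|\lambda|^2\le4/k$. The variation $\dot\lambda=-G^{-1}\dot G\lambda$ contributes a vector of squared norm at most $\dot\lambda^TG\dot\lambda\le(4/k)|\dot G\lambda|^2$. Summed over an orthonormal basis of directions, $|\dot G\lambda|^2$ becomes
$$\sum_a\|A_a^TAZ+A^TA_aZ\|_F^2\le\frac{2\theta}k+\frac8{k^2}\sum_i\|\Phi(z_i)\|^2.$$
By (A.2), the right side has expectation at most $C\theta L/k\le C$. Consequently
$$\mathbb E\|\chi V_h\|_F^2+\mathbb E\|\nabla(\chi V_h)\|_{\rm HS}^2\le C/k.$$

*Step 3: integration by parts.* The Gaussian divergence $\delta(V)=\langle Z,V\rangle-\operatorname{div}V$ is the adjoint of the gradient, and satisfies $\mathbb E\delta(V)^2\le\mathbb E\|V\|_F^2+\mathbb E\|\nabla V\|_{\rm HS}^2$ [15, §1.3]. Define $\rho\in\mathbb R^D$ by $\rho\cdot h=\delta(\chi V_h)$. For every bounded $f$ with bounded continuous gradient,
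$$\mathbb E[\chi\nabla f(Y)]=\mathbb E[\rho f(Y)],\qquad\mathbb E\rho=0,\qquad\mathbb E\rho\rho^T\preceq\frac CkI.\tag{A.4}$$

Set $\Xi=-2\sum_a\rho_aC_a$. Write $K=I=\sum_a\beta_aC_a$, so that $\langle Z,V_h\rangle=\beta\cdot h/2$. On the event $\lambda_{\min}(G)>k/2$ we obtain $\widehat K_R=K+\Xi$. By (A.4),
$$\mathbb E\Xi^2\preceq\frac Ck\sum_aC_a^2\preceq\frac{C\theta}kR,\qquad\mathbb E\langle\Xi,M\rangle^2\le\frac Ck\sum_a\langle A_a,R^{1/2}M\rangle^2.$$
Bessel's inequality bounds the last sum by $\|R^{1/2}M\|_F^2$. Undoing the whitening proves the lemma. ∎

### A.3. Proof of Theorem 2.2

Whiten, take $R=R^\circ$, and keep the notation of A.2. The statistic $\Pi S_j$ is an invertible affine image of $j^{-1}\sum_{i\le j}Q(z_i)$, by a map independent of $j$. It suffices to compare the laws of $\sum_{i\le m+1}t_iQ(z_i)$ for the weights
$$(1,\dots,1,0)\qquad\text{and}\qquad\tfrac m{m+1}(1,\dots,1).$$
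These vectors are at $\ell^1$ distance at most $2$.

Let $k=\lfloor m/(2L)\rfloor$. We change the weights in two stages. First we hold $Lk$ weights at $1$ and move all the others to $m/(m+1)$. Then we hold a disjoint set of $Lk$ weights and move the first set. In either stage, the held terms have the form $\alpha(Y^{(1)}+\dots+Y^{(L)})$, where $\alpha\in[1/2,1]$ and the $Y^{(i)}$ are independent copies of $Y$.

*Step 1: smoothing by the held terms.* Let $f$ be smooth with bounded derivatives and $|f|\le1$. With $\chi_i$ the cutoff of the $i$th copy, put
$$F(x)=\mathbb E\Big[\chi_1\cdots\chi_L\,f\Big(x+\alpha\sum_iY^{(i)}\Big)\Big].$$
By (A.3), removing the cutoffs changes $F$ uniformly by at most $LDe^{-k/(24\theta_0)}$.

To bound $\nabla^jF$, apply (A.4) once in each of $j$ different copies. The tensor $\rho^{(1)}\otimes\dots\otimes\rho^{(j)}$ has second-moment matrix at most $(C/k)^jI$. Pairing with an arbitrary unit tensor and using Cauchy–Schwarz gives
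$$\|\nabla^jF(x)\|_{\rm HS}\le\omega^j\quad(1\le j\le L),\qquad\omega=C/\sqrt k.\tag{A.5}$$
The assumption on $m$ ensures that $2\omega\sqrt{\theta_0}\le1/2$.

*Step 2: moving one weight.* For a word $w=(a_1,\dots,a_j)$, write $C_w=C_{a_1}\cdots C_{a_j}$. Fix $t\in[0,1]$, evaluate all derivatives of $F$ at $x+tQ(z)$, and put
$$r_j=\sum_{|w|=j}\mathbb E\big[(z^TC_wz-\operatorname{tr}C_w)\,\partial_wF\big],\qquad u_j=\sum_{|w|=j}\operatorname{tr}(C_w)\,\mathbb E\,\partial_wF.$$
Then $r_1=\frac d{dt}\mathbb EF(x+tQ(z))$. The Gaussian identity $\mathbb E[(z^TMz-\operatorname{tr}M)g]=\mathbb E[z^TM\nabla g]$ gives $r_j=2t(r_{j+1}+u_{j+1})$. Hence
$$r_1=\sum_{j=2}^L(2t)^{j-1}u_j+(2t)^{L-1}r_L.$$

The matrix $\Psi=\sum_aC_a\otimes C_a$ is symmetric, and $\|\Psi\|_F\le\theta_0$ by Lemma 3.1. For $j\ge2$,
$$\sum_{|w|=j}(\operatorname{tr}C_w)^2=\operatorname{tr}\Psi^j\le\theta_0^j,\qquad\sum_{|w|=j}\|C_w\|_F^2=\operatorname{vec}(I)^T\Psi^j\operatorname{vec}(I)\le n\theta_0^j.$$
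Combining these with (A.5) and $\operatorname{Var}(z^TC_wz)\le2\|C_w\|_F^2$, we get
$$|u_j|\le(\omega\sqrt{\theta_0})^j,\qquad|r_L|\le\sqrt{2n}\,(\omega\sqrt{\theta_0})^L.$$
Since $2^{L-2}\ge n$, summing the geometric series gives $|r_1|\le6\omega^2\theta_0\le C\theta_0/k$.

*Step 3: summation.* Move the weights one at a time, conditioning on the other moving terms. The total movement is at most $2$. The cutoff error is paid only at the endpoints of the two stages. Taking the supremum over $f$ gives
$$d_{\rm TV}\le C\theta_0/k+CLDe^{-k/(24\theta_0)}\le C\theta_0L/m,$$
where the last step uses $k/\theta_0\ge CL$. ∎

### A.4. Proof of Theorem 2.1

Let $p_j$ be the law of $s=\Pi S_j$ under $K$. Since $K-I\in\mathcal L$,
$$p_j(ds)=(\det K)^{j/2}e^{-j\langle K-I,s\rangle/2}q_j(ds).$$
The absolutely continuous part of $p_{m+1}$ with respect to $p_m$ therefore has density
$$\Lambda(s)=r(s)(\det K)^{1/2}e^{-\langle K-I,s\rangle/2}.$$
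Taking logarithms gives the stated decomposition, with $\xi=-2\log\Lambda$ whenever $\Lambda>0$. Also $\mathbb E_{p_m}|\Lambda-1|\le2d_{\rm TV}(p_m,p_{m+1})$. Theorem 2.2 and Markov's inequality give the tail bound.

Take $u=\min(1,\varepsilon\sqrt{n/m})$, and note that $D\log^2n/(nm)\le\sqrt D\log^2n/m$. With $\varepsilon=1$, Chebyshev's inequality for $\chi^2_{nm}$ completes part 1. With $\varepsilon$ arbitrarily small, the central limit theorem gives part 2.

For part 3, let $K=\alpha I$ and give $\vartheta=\log\det K$ the uniform prior on $[0,n\log2]$. A sufficient statistic is
$$-n\log(\operatorname{tr}S/n)=\vartheta+\zeta,\qquad\zeta=-n\log\big(\chi^2_{nm}/(nm)\big).$$
Discard the event $|\zeta|>M$ and integrate over $\vartheta$ for each observed value. The average probability of error at most $v$ is then bounded by
$$\mathbb P(|\zeta|>M)+\Big(1+\frac{2M}{n\log2}\Big)\sup_a\mathbb P(|\zeta-a|\le v).$$
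Choose $\sqrt{n/m}\ll M\ll n$, and use $\sqrt{m/(2n)}\,\zeta\Rightarrow\mathcal N(0,1)$. ∎

### A.5. Proof of Theorem 3.3

Each step is analyzed conditionally on the earlier batches. Steps 1 and 2 use $O(Lk_0)\le m/2$ samples, and steps 4 and 5 use at most $m/2$.

*Initialization.* Whiten and put $P=(R^\circ)^{-1}\succeq I/(2n)$. Outside the event in (A.3), every $0\preceq K'\in\mathcal L$ satisfies
$$\|K'\|\operatorname{tr}(K'S)\ge\operatorname{tr}(K'PK'S)\ge\tfrac12\operatorname{tr}(K'PK')\ge\frac{\|K'\|^2}{4n}.$$
Hence $K_{\rm ML}$ exists. Stationarity gives $\operatorname{tr}(K_{\rm ML}S)=n$ and $\operatorname{tr}K_{\rm ML}^{-1}=\operatorname{tr}S$. The latter is at most $100n$ with probability at least $0.99$. On these events, $K\preceq H\preceq400n^3K$.

*Balancing.* Suppose a round begins with
$$K\preceq H\preceq\lambda R^\circ,\qquad\lambda\le400n^3.\tag{A.6}$$
Use coordinates where $H=I$, and put $F_M(R)=\big(I+\mathcal T(R,M)/(2\theta_0)\big)^{1-1/L}$. Consider the complete Thompson metric
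$$d(R,R')=\inf\{t:e^{-t}R\preceq R'\preceq e^tR\}.$$
The map $F_M$ contracts this metric by the factor $1-1/L$, because $\mathcal T$ is monotone and homogeneous and the power is operator monotone.

Since $I+\mathcal T(2\lambda R^\circ,\Sigma)/(2\theta_0)\preceq2\lambda R^\circ$, the map $F_\Sigma$ preserves the interval $[I,2\lambda R^\circ]$. Its fixed point $R_*$ lies in this interval, so $\|R_*\|\le4n\lambda\le Cn^4$. It follows that
$$\mathcal T(R_*,\Sigma)\preceq2\theta_0R_*^{L/(L-1)}\preceq C\theta_0R_*.$$
Thus $R_*$ is $C\theta_0$-balanced, and it does not depend on the current batch.

Apply A.2 to $R_*$. By (A.2), truncating at $\|\Phi\|^2\le C\theta_0\log(nk_0)$ changes probabilities and means by at most $(nk_0)^{-10}$. The matrix Bernstein inequality [17], applied to the truncated summands, shows that with probability at least $1-1/(100L)$,
$$\|G/k_0-I\|\le\frac cL,\qquad\Big\|\frac1{k_0}\sum_i\Phi(z_i)\Phi(z_i)^T-\mathbb E\Phi\Phi^T\Big\|\le\frac{c\theta_0}L.$$
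Here $c$ can be made arbitrarily small by increasing the constant in $k_0$.

These bounds place $\mathcal T(R_*,S)-\mathcal T(R_*,\Sigma)$ between $\pm(Cc\theta_0/L)R_*$. Since $R_*\preceq I+\mathcal T(R_*,\Sigma)/(2\theta_0)$, we get $d(F_S(R_*),R_*)\le1/(2L)$. The iterates in step 2(a) therefore obey
$$d(R_{i+1},R_*)\le(1-1/L)\,d(R_i,R_*)+1/(2L).$$
They start within $CL$ of $R_*$ and end within $\log2$. The resulting $R$ is $\theta$-balanced with $\theta=C\theta_0$, and $R\preceq4\lambda R^\circ$.

*The pilot estimate.* In coordinates where $R=I$, we have $K\preceq I\preceq\Sigma$. Lemma 3.2 gives
$$\mathbb E\Xi^2\preceq\frac{C\theta}kI,\qquad\mathbb E\langle\Xi,M\rangle^2\le\frac Ck\|M\|_F^2.\tag{A.7}$$
The batch sizes in steps 2(b) and 5 are at least $C\theta L$ and $C\theta J$, respectively. So we may replace every Stein estimate by $K+\Xi$, at a total cost of $0.01$ in probability.

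Minsker's inequality [18] states that independent copies $Y_i$ of a symmetric $n\times n$ matrix $Y$ satisfy
$$\mathbb P\Big(\Big\|\frac1{qt}\sum_{i\le q}\psi(tY_i)-\mathbb EY\Big\|\ge\eta\Big)\le2n\exp\big(-qt\eta+qt^2\|\mathbb EY^2\|/2\big).$$
Use $t=\eta/2$ and $\mathbb E(K+\Xi)^2\preceq2I$. With probability at least $1-1/(100L)$, we obtain $\|\bar K-K\|\le\eta$.

The next $H$ then satisfies $K\preceq H\preceq K+2\eta R$. Hence (A.6) holds again with $\lambda$ replaced by $1+\lambda/100$. The last round starts with $\lambda\le2$, so the final weight satisfies
$$K\preceq R\preceq8R^\circ.\tag{A.8}$$

*The subblock.* By Lemma 3.1 and (A.8), in coordinates where $R=I$, at most $\sqrt D$ eigenvalues of $K$ lie below $1/16$. Therefore $\dim W\le\sqrt D$. The matrix $\Delta=\bar K_U^{-1/2}K_U\bar K_U^{-1/2}-I$ has norm at most $1/50$. The Schur complement identity gives
$$\log\det K=\log\det\bar K_U+\log\det(I+\Delta)-\log\det\Sigma_W.$$
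By Bartlett's decomposition, $\det S_W/\det\Sigma_W$ is a product of independent variables $\chi^2_{k-i+1}/k$. Thus $T_W$ is unbiased, with variance at most $C\sqrt D/m$.

*The series.* The matrices $\Delta_i$ are independent with mean $\Delta$, and (A.7) gives $\mathbb E\Delta_i^2\preceq I/4$. A product of $j-1$ distinct ones thus has expected squared Frobenius norm at most $n4^{1-j}$. By (A.7) and the Efron–Stein inequality,
$$\operatorname{Var}\operatorname{tr}(\Delta_1\cdots\Delta_j)\le\sum_{i\le j}\frac C{k_i}\,n4^{1-j}\le Cj^34^{-j}\frac nm.$$
The standard deviations sum to $O(\sqrt{n/m})$. The mean of the series is the Taylor polynomial of $\log\det(I+\Delta)$, whose remainder is at most $n50^{-J}\le1/m$. Chebyshev's inequality completes the proof, and adding $\ell_R$ restores the original coordinates. ∎

### A.6. Proof of Corollary 3.4

Write $K_i=\Sigma_i^{-1}$. Use half of each sample to estimate the two log-determinants. The second run also supplies a $C\theta_0$-balanced $R$ with $\operatorname{tr}(R\Sigma_2)\le16n$, by (A.8).

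From the remaining samples, estimate $\langle K_2,\Sigma_1\rangle$ by $\langle\widehat K_R,S_1\rangle$, where $\widehat K_R$ uses the second sample and $S_1$ the first. Outside the exceptional event of Lemma 3.2, the error is
$$\langle K_2,S_1-\Sigma_1\rangle+\langle\Xi,\Sigma_1\rangle+\langle\Xi,S_1-\Sigma_1\rangle.$$
The first term has second moment $O(b^2n/m)$. So does the second, by Lemma 3.2 and $\Sigma_1K_2\Sigma_1\preceq b^2\Sigma_2$. The third has second moment at most $(Cb^2/m)\,\mathbb E\operatorname{tr}(\Xi\Sigma_2\Xi\Sigma_2)\le Cb^2\theta_0n/m^2$. Apply Chebyshev's inequality. ∎

### A.7. Proof of Theorem 3.5

Here $n\le D\le(d+1)n$, and constants may depend on $d$. We use a consequence of Pinsker's inequality. If two centered Gaussians in dimension $N$ have precision matrices, or covariances, within a factor $1\pm\delta$, where $\delta\le1/2$, then their total variation distance is at most $\delta\sqrt N$.

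*Large samples.* Theorem 2.1 gives the upper bound. Comparing $K=I$ with $K=(1+c/\sqrt{nm})I$ gives the lower bound.

*Small samples: upper bound.* Take a $1/m$-net $\mathcal K$ of the parameter set in spectral norm, with $|\mathcal K|\le(3\kappa m)^D$. Put $g(K')=\log\det K'-\operatorname{tr}(K'S)$, and output $n+\max_{\mathcal K}g$.

Each likelihood ratio $e^{m(g(K')-g(K))/2}$ has mean one. So $\max_{\mathcal K}g\le g(K)+(2/m)\log(100|\mathcal K|)$ with probability at least $0.99$. The nearest net point gives $\max_{\mathcal K}g\ge g(K)-(n+\operatorname{tr}(KS))/m$. Since $m\operatorname{tr}(KS)\sim\chi^2_{nm}$, the error is at most
$$C\sqrt{n/m}+C(D/m)\log(3\kappa m)\le C(n/m)\log\kappa$$
with probability at least $3/4$.

*Small samples: lower bound.* We construct two priors with nearly equal sample laws and well separated log-determinants.

**Step 1: disjoint cliques.** Take $b$ disjoint cliques of size $2m$, with $2mb\le n$. On each, independently, use the precision form
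$$|x|^2+|y-Bx|^2/t,\qquad x,y\in\mathbb R^m,$$
where $B$ has standard Gaussian entries. The two priors have $t=t_0$ and $t=t_0^2$, with $t_0\le10^{-6}n^{-4}$. Their log-determinants differ by exactly $bm\log(1/t_0)$.

Let $X$ be the $m\times m$ matrix of samples of $x$ in a clique. Given $X$, the sample rows of $y$ are independent $\mathcal N(0,X^TX+tI)$. If $\sigma_{\min}(X)\le u$, some column is within $\sqrt m\,u$ of the span of the others. This has probability at most $m^{3/2}u$.

Take $u=1/(100n^{3/2})$. The probability of failure in some clique is at most $0.01$. Otherwise the two conditional laws are within $nt_0/u^2\le0.01$. Now condition both priors on $\|B\|\le10n$ in every clique, an event of probability at least $0.99$. The sample laws are then within $0.04$, and all precision eigenvalues lie in $[1/\kappa_0,\kappa_0]$ with $\kappa_0=Cn^2/t_0^2$.

**Step 2: transfer between graphs.** Say that $\mathcal G'$ *simulates* $\mathcal H$ if its variables have linear coordinates $(a,\xi)$, with $a$ indexed by $\mathcal H$, such that:

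- the coordinate change and its inverse have norm at most $n^C$;
- the form $|\xi|^2$ belongs to $\mathcal L_{\mathcal G'}$;
- each $A\in\mathcal L_{\mathcal H}$ has a lift $K_A\in\mathcal L_{\mathcal G'}$, linear in $A$ and of norm at most $n^C\|A\|$, which equals $a^TAa$ when $\xi=0$.

Suppose the eigenvalues of $A$ lie in $[1/\kappa_0,\kappa_0]$. The form $K_A+|\xi|^2/\tau$ differs from $a^TAa+|\xi|^2/\tau$ by at most
$$n^C\kappa_0\big(2|a||\xi|+|\xi|^2\big)\le n^C\kappa_0\big(\sqrt{\kappa_0\tau}+\tau\big)\big(a^TAa+|\xi|^2/\tau\big).$$
Choose $\tau=(n\kappa_0)^{-C'}$ so that the relative difference is at most $1/(100n)$. A pair of priors then transfers to $\mathcal G'$. The distance between sample laws grows by at most $0.02$, the gap shrinks by at most one, and $\kappa_0$ becomes $(n\kappa_0)^C$.

A graph simulates each of its minors. Choose a rooted spanning tree in every branch set, and let $a$ be the root values. Let $\xi$ consist of the differences along tree edges and the unused variables. Lift diagonal terms to the roots, and each edge to a representative edge.

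**Step 3: simulating a clique in a mesh.** For $d\ge3$, a mesh of side $Cm^{2/d}$ has a clique minor of order $2m$ [19, Theorems 3.2 and 4.4].

For $d=2$, put $w=2m$ and take the grid $\{0,\dots,w\}\times\{1,\dots,w\}$. In each square whose lower left corner $(i,j)$ has $i+j$ even, add a center adjacent to the four corners. The resulting graph is a minor of the square grid of side $2w+1$. To see this, double all coordinates, contract the four side midpoints of each marked square into four different corners, and contract each remaining edge midpoint into an endpoint.

Let $a$ be the values in column zero. In a marked square, let $u,v$ be the left corners, $o$ the center, and $u',v'$ the corners opposite $u,v$. Include in $\xi$ the quantities
$$x_o-x_u-x_v,\qquad x_{u'}-x_o+x_v,\qquad x_{v'}-x_o+x_u.$$
For each remaining vertex outside column zero, include its difference from its left neighbor. Every component of $\xi$ is supported on a clique. Errors accumulate additively from left to right, so the inverse coordinate change has bounded entries.

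When $\xi=0$, each marked square swaps its two inputs. This is the odd–even transposition network, in which every pair of the $w$ inputs meets within $w$ rounds. Lift $a_ia_j$ to the left edge of the square where they meet, and lift $a_i^2$ to column zero. This simulates a clique of order $w$.

**Step 4: conclusion.** For $m\le c\sqrt n$, the mesh contains $b\ge cn/m^2$ disjoint submeshes of the size required in Step 3. Apply Step 2 at most twice, and rescale both priors by a common factor. Their matrices then lie between $I$ and $(n/t_0)^CI$. For $\kappa\ge n^C$ we may take $t_0=\kappa^{-c}$.

The sample laws are within $0.1$, while the log-determinants are separated by $c(n/m)\log\kappa$. An estimator with error below half this gap, with probability $3/4$, would force a total variation distance of at least $1/2$. ∎

### A.8. Proof of Proposition 3.6

If $s\ge\mathrm{tw}(\mathcal G)+1$, the clique–separator factorization of a chordal cover [5] gives an exact formula.

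Conversely, suppose the error is bounded and $s\le\mathrm{tw}(\mathcal G)$. By restricting to a component of largest treewidth, we may assume that $\mathcal G$ is connected.

For a nonempty connected set $\Omega$, let $K$ be the Laplacian of $\mathcal G[\Omega]$ plus $tI$ on $\Omega$, and the identity elsewhere. As $t\to0$, we have $\det\Sigma_U\asymp1/t$ if $U$ meets $\Omega$, and $\det\Sigma_U\asymp1$ otherwise. Thus $\sum_{U\cap\Omega\ne\emptyset}c_U=1$. Taking $\Omega$ to be the whole vertex set gives $\sum_Uc_U=1$. Hence $\sum_{U\cap\Omega=\emptyset}c_U=0$ for every connected $\Omega$.

Let $a(\Omega)$ be the sum of $c_U$ over the sets $U$ for which $\Omega$ is a component of $\mathcal G-U$. The last identity says that $\sum_{\Omega'\supseteq\Omega}a(\Omega')=0$, where the sum is over connected sets. Downward induction gives $a\equiv0$.

Since $s\le\mathrm{tw}(\mathcal G)$, the Seymour–Thomas theorem [20] provides a haven. This is a choice of a component $\beta(U)$ of $\mathcal G-U$ for each $|U|\le s$, such that $U\subseteq U'$ implies $\beta(U')\subseteq\beta(U)$.

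Let $\Omega=\beta(U)$, and let $N\subseteq U$ be its set of outside neighbors. Then $\beta(N)=\Omega$. If $\Omega$ is also a component of $\mathcal G-U'$ with $|U'|\le s$, then $N\subseteq U'$, which forces $\beta(U')=\Omega$. Grouping the sets $U$ by $\beta(U)$ now gives
$$1=\sum_Uc_U=\sum_{\Omega\in\operatorname{im}\beta}a(\Omega)=0,$$
a contradiction. ∎
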